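# On the kernels that admit regularized Radon–Nikodym differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators of a density ratio $q/p$, such as KuLSIF and its iterates, are usually analyzed under source conditions. We determine which kernels recover $q/p$ for every pair of densities. Among radial kernels with an essentially decreasing spectral density, a class containing all Gaussian scale mixtures, they are exactly the fundamental solutions of differential operators. Thus the Laplace kernel qualifies precisely in odd dimensions, and the Gaussian kernel never does. With such a kernel the estimator converges at every Lebesgue point where $p>0$, and it attains the minimax rate under local assumptions alone. Every other kernel of finite order has a bias that no regularization scheme can remove, although for Matérn kernels the condition $q\ll p$ restores convergence. With an infinitely smooth kernel the estimator diverges for a generic pair of positive densities.

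## 1. Introduction

This paper concerns kernel estimators of the ratio $\beta=q/p$ of two probability densities. The best known is KuLSIF (Kanamori et al., 2012), the Lavrentiev regularization of an ill-posed equation in a reproducing kernel Hilbert space (RKHS).

Rates for this method and its relatives were obtained by Que and Belkin (2013), Gizewski et al. (2022) and Gruber et al. (2024). Our starting point is Nguyen, Zellinger and Pereverzyev (2023). They stressed that applications need point values of $\beta$, and bounded the pointwise error of general regularization schemes through source conditions and the regularized Christoffel function. Their assumptions are global: $\beta$ is bounded and lies in the RKHS. Later work admits unbounded ratios, but requires a second moment (Della Vecchia et al., 2025), or a higher moment and a source condition (Liu et al., 2026). Optimal rates under local assumptions are known for a different, explicitly local estimator (Holzmann and Meister, 2026). In regression, Hou and Li (2026) showed that pointwise bias bounds can fail after an equivalent change of the RKHS norm.

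A Radon–Nikodym derivative, however, is in general only integrable, and $q$ may charge regions that $p$ does not. Lebesgue's differentiation theorem recovers $q/p$ regardless. To our knowledge, it was not known which kernels do the same.

We answer this question. Call $K$ a *Green kernel* if it is a fundamental solution of a differential operator. Our main result, Theorem 15, states that **regularized differentiation converges for all pairs of densities if and only if $K$ is a Green kernel**. Sufficiency holds at every Lebesgue point where $p>0$ (Theorem 8). Necessity already follows from convergence in measure, and holds for general regularization schemes (Theorems 11 and 14). Under the customary assumption $q\ll p$, we show that every Matérn kernel works (Theorem 17), while infinitely smooth kernels still fail.

Green kernels are familiar as covariances of Gaussian Markov fields (Pitt, 1971; Rozanov, 1982), where the role of odd dimensions goes back to Lévy and McKean (1963). The bias in Theorem 11 is a form of balayage (Landkof, 1972). Section 4 estimates an equivalent kernel in the sense of Silverman (1984) by Caccioppoli's method. Hangelbroek et al. (2010) obtain related decay for interpolation.

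## 2. Assumptions and auxiliaries

Let $p,q$ be Borel probability measures on $\mathbb R^d$, and let $p_n,q_m$ be the empirical measures of independent i.i.d. samples $X_p,X_q$. We identify a density with its measure and write $Q_r=[-r,r)^d$.

A point $x$ is a *Lebesgue point* of $p$ if $|p-p(x)\,dy|(x+Q_r)=o(r^d)$ for some number $p(x)$. We call $x$ *regular* if it is a Lebesgue point of both measures and $p(x)>0$. We then put $\beta(x)=q(x)/p(x)$. If $p$ has a density, then $p$-almost every point is regular, and $\beta$ is the derivative of the part of $q$ that is absolutely continuous with respect to $p$.

**Assumption 1.** The kernel is $K(x,y)=\Phi(x-y)$, where
$$\Phi(z)=c_0+(2\pi)^{-d}\int e^{iz\cdot\xi}\,w(|\xi|)\,d\xi .$$
Here $c_0\ge0$, the function $w(|\cdot|)$ is positive and integrable, and $w(t)\le c_1w(t')$ whenever $t\ge t'>0$.

By Schoenberg's theorem, this covers every continuous nonconstant radial kernel that is positive definite in all dimensions. It also covers every kernel with $w\asymp(1+t)^{-2s}$, $s>d/2$. Assumption 1 is in force throughout.

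The RKHS $\mathcal H_K$ consists of the functions $c+f$ with $\hat f\in L^1$ and finite norm below, where $c=0$ if $c_0=0$. For a finite signed measure $\sigma$ put $\mu_\sigma=\Phi*\sigma$. Then
$$\|c+f\|_K^2=\frac{c^2}{c_0}+\frac1{(2\pi)^d}\int\frac{|\hat f|^2}{w},\qquad 
\|\mu_\sigma\|_K^2=c_0\hat\sigma(0)^2+\frac1{(2\pi)^d}\int|\hat\sigma|^2w. \tag{1}$$
Also $\langle v,\mu_\sigma\rangle_K=\int v\,d\sigma$ and $\|v\|_\infty\le\Phi(0)^{1/2}\|v\|_K$. The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 2** (Caponnetto and De Vito, 2007, Proposition 2). *Let $Z$ be a random element of a separable Hilbert space with $\|Z\|\le L$ and $\mathbb E\|Z\|^2\le V$. With probability at least $1-\delta$, the mean of $n$ independent copies is within $4(L/n+\sqrt{V/n})\log(2/\delta)$ of $\mathbb EZ$.*

The next lemma is a sampling inequality in the spirit of Narcowich et al. (2005).

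**Lemma 3.** *Let $s>d/2$ be an integer. There is a power of two $M_0=M_0(d,s)$ with the following property. Suppose a cube $Q$ of side $\ell$ is divided into $M_0^d$ equal cubes, each having $\rho$-measure at least $\theta$ times its volume. Then, for $v\in H^s(Q)$ and $0\le i\le s$,*
$$\ell^i\|\nabla^iv\|_{L^2(Q)}\le C(d,s,\theta)\big(\ell^s\|\nabla^sv\|_{L^2(Q)}+\|v\|_{L^2(Q,\rho)}\big).$$

*Proof.* Scale to $\ell=1$. By the Poincaré and Sobolev inequalities, some polynomial $\Pi$ of degree less than $s$ satisfies $\|v-\Pi\|_{H^s(Q)}+\|v-\Pi\|_\infty\le C\|\nabla^sv\|_{L^2(Q)}$. If $M_0$ is large, Markov's inequality gives $|\Pi|\ge\frac12\|\Pi\|_\infty$ on one of the small cubes, say $Q'$. Hence $\frac12\|\Pi\|_\infty\le\rho(Q')^{-1/2}\|v\|_{L^2(Q',\rho)}+\|v-\Pi\|_\infty$, and the claim follows. ∎

## 3. Regularization schemes and classes of kernels

### 3.1 Regularization schemes

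For a probability measure $\rho$ let $T_\rho v=\mu_{v\rho}$, so that $\langle T_\rho v,v\rangle_K=\|v\|^2_{L^2(\rho)}$. The estimator of Nguyen et al. (2023) and its population version are
$$\beta_{\mathbf X}^\lambda=g_\lambda(T_{p_n})\mu_{q_m},\qquad \beta^\lambda=g_\lambda(T_p)\mu_q .$$
By a *scheme* we mean a family of Borel functions $g_\lambda$ on $[0,\Phi(0)]$ with
$$(t+\lambda)|g_\lambda(t)|\le C,\qquad (t+\lambda)^{1/2}|1-tg_\lambda(t)|\le C\lambda^{1/2}. \tag{2}$$
These are the usual regularizations of qualification at least $1/2$. The main example is the $k$ times iterated Lavrentiev scheme
$$g_\lambda(t)=\sum_{l=0}^{k-1}\frac{\lambda^l}{(\lambda+t)^{l+1}}, \tag{3}$$
which is KuLSIF for $k=1$.

**Lemma 4.** *For every scheme, probability measure $\rho$, finite measure $\sigma$ and $u\in\mathcal H_K$,*
$$\big\|(T_\rho+\lambda)^{1/2}\big(g_\lambda(T_\rho)\mu_\sigma-u\big)\big\|_K\le C\big(\lambda^{1/2}\|u\|_K+\lambda^{-1/2}\|\mu_{\sigma-u\rho}\|_K\big).$$

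*Proof.* Write $g_\lambda(T_\rho)\mu_\sigma-u=g_\lambda(T_\rho)\mu_{\sigma-u\rho}-(I-T_\rho g_\lambda(T_\rho))u$ and apply (2). ∎

### 3.2 Classes of kernels

We call $K$ a *Green kernel* if $A\Phi=\delta_0$, where $A=P(-\Delta)$ for a polynomial $P(t)=\sum_{l\le s}P_lt^l$ of degree $s$. Equivalently,
$$w(|\xi|)=1/P(|\xi|^2)\ \text{ a.e.},\qquad c_0P(0)=0 .$$
Assumption 1 then gives $s>d/2$ and $P(t)\ge ct^s$ for $t\ge0$. By (1), we have $\|\nabla^sv\|_{L^2}\le C\|v\|_K$, and every compactly supported $\phi\in H^s$ lies in $\mathcal H_K$. For such $\phi$,
$$\langle v,\phi\rangle_K=\sum_{l\le s}P_l\int\nabla^lv\cdot\nabla^l\phi . \tag{4}$$
For smooth $\phi$ this holds because $\phi=\mu_{A\phi}$, and the general case follows by density.

We say that $K$ has *finite order* if $w(t)\ge c(1+t)^{-N}$ for some $N$, and *infinite order* otherwise. Green kernels have finite order. Infinitely differentiable kernels have infinite order.

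A sequence $\lambda_j\to0$ is called *sharp* if there are $t_j\to\infty$ such that, for every $\varepsilon\in(0,1)$,
$$w((1-\varepsilon)t_j)/\lambda_j\to\infty,\qquad w((1+\varepsilon)t_j)/\lambda_j\to0 .$$

**Lemma 5.** *Every kernel of infinite order has a sharp sequence. If $w$ is continuous and $w(at)/w(t)\to0$ as $t\to\infty$ for each $a>1$, then every positive null sequence is sharp.*

*Proof.* If $w(t)/w((1+1/j)t)$ were bounded on $[j,\infty)$ for some $j$, iteration and Assumption 1 would bound $w$ below by a power. So this ratio exceeds $j^2$ at some $t_j\ge j$, and $\lambda_j=w(t_j)/j$ is sharp. For the second claim, choose $t_j$ with $w(t_j)=\lambda_j$ for large $j$. ∎

## 4. Pointwise error bounds for Green kernels

In this section $K$ is a Green kernel, $g_\lambda$ is given by (3), and the evaluation point is the origin. Fix $R\in(0,1]$. Let $h=\lambda^{1/(2s)}\le R$ and $r_j=2^jh$, and let $J$ be the largest index with $r_J\le R$. Divide $\mathbb R^d$ into
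$$D_0=Q_h,\qquad D_j=Q_{r_j}\setminus Q_{r_{j-1}}\quad(1\le j\le J),\qquad D_{J+1}=\mathbb R^d\setminus Q_{r_J}.$$
Take a smooth $\chi$ with $0\le\chi\le1$ that vanishes on $Q_{1/2}$ and equals $1$ outside $Q_1$. Put $\chi_0=1$ and $\chi_j=\chi(\cdot/r_j)$ for $j\ge1$. On $\mathcal H_K$ define the Hilbert seminorms
$$\|v\|_j^2=\sum_{i\le s}r_j^{2i-d}\|\nabla^iv\|_{L^2(D_j)}^2\quad(j\le J),\qquad \|v\|_{J+1}=\|\chi_Jv\|_K .$$
The Sobolev embedding and the boundedness of $K$ give
$$|v(y)|\le C\|v\|_j\qquad(y\in D_j,\ 0\le j\le J+1). \tag{5}$$

Let $\eta$ be a negative power of two. A probability measure $\rho$ is *$(\theta,\eta)$-thick* if, for every $j\le J$, each cube in the subdivision of $Q_{r_j}$ into cubes of side $\eta r_j$ has measure at least $\theta$ times its volume. Such a measure may be discrete, and it is unrestricted outside $Q_R$. Put
$$\mathcal E(u,v)=\lambda\langle u,v\rangle_K+\int uv\,d\rho,\qquad G\nu=(\lambda+T_\rho)^{-1}\mu_\nu,\qquad Sv=G(v\rho),\qquad v_l=S^lG\delta_0 .$$
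Then $\mathcal E(G\nu,v)=\int v\,d\nu$, and $S$ is a self-adjoint contraction for $\mathcal E$. Hence $(S^lG\nu)(0)=\int v_l\,d\nu$. The number $v_0(0)=\mathcal E(v_0,v_0)$ is the regularized Christoffel function of $\rho$ at the origin.

**Proposition 6** (Decay of the equivalent kernel). *Given $\theta,N>0$, there is $\eta=\eta(K,\theta,N)$ such that every $(\theta,\eta)$-thick $\rho$ satisfies*
$$\|v_l\|_j\le Ch^{-d}2^{-Nj}\qquad(0\le l<k,\ 0\le j\le J+1),$$
*with $C=C(K,\theta,N,k,R)$.*

*Proof.* Assume $M_0\eta\le\frac12$. Put $E_j(v)=\mathcal E(\chi_jv,\chi_jv)$ for $0\le j\le J$, and $E_{-1}=E_0$. For $j\le J$, tile $D_j$ by cubes of side $\ell\in\{h,2h,4h,\dots\}$, where $M_0\eta r_j\le\ell\le\max(h,r_j/2)$. The cutoff in $E_{j-1}$ equals $1$ on $D_j$, so Lemma 3 gives
$$\lambda\|\nabla^iv\|_{L^2(D_j)}^2\le C\ell^{2(s-i)}E_{j-1}(v),\qquad C=C(K,\theta). \tag{6}$$
Taking the largest admissible $\ell$, we obtain
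$$\|v\|_j^2\le Ch^{-d}4^{sj}E_{j-1}(v). \tag{7}$$
This also holds for $j=J+1$, with $C$ depending on $R$, because $\lambda\|v\|_{J+1}^2\le E_J(v)$ and $2^{J+1}h>R$. By (5) and (7), $v_0(0)^2\le Ch^{-d}v_0(0)$. Therefore $E_0(v_l)\le E_0(v_0)\le Ch^{-d}$.

Now let $1\le j\le J$ and $\psi=1-\chi_j$. Expanding the squares shows that
$$E_j(v)-\mathcal E(v,\chi_j^2v)=\lambda\big(\|\psi v\|_K^2-\langle v,\psi^2v\rangle_K\big).$$
Apply (4) and the Leibniz rule. The terms in which $\psi$ is not differentiated cancel, and the others are supported in $D_j$. Since $r_j\le1$, the right side is at most
$$C\lambda\sum_{i,i'\le s,\ i+i'<2s}r_j^{\,i+i'-2s}\|\nabla^iv\|_{L^2(D_j)}\|\nabla^{i'}v\|_{L^2(D_j)} .$$
By (6) with $\ell=\max(h,M_0\eta r_j)$, this is at most $C_1(\eta+2^{-j})E_{j-1}(v)$, where $C_1=C_1(K,\theta)$.

We have $\mathcal E(v_0,\chi_j^2v_0)=0$. For $l\ge1$,
$$\mathcal E(v_l,\chi_j^2v_l)=\int\chi_j^2v_{l-1}v_l\,d\rho\le\tfrac12E_j(v_{l-1})+\tfrac12E_j(v_l).$$
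With $v_{-1}=0$, it follows that
$$E_j(v_l)\le E_j(v_{l-1})+2C_1(\eta+2^{-j})E_{j-1}(v_l).$$
Choose $\eta$ with $8C_1\eta\le4^{-N-s}$. The numbers $b_{j,l}=4^{(N+s)j}h^dE_j(v_l)$ then satisfy $b_{j,l}\le b_{j,l-1}+\frac12b_{j-1,l}$ for $j\ge j_0(K,\theta,N)$. For smaller $j$, the same holds with a bounded factor in place of $\frac12$. By induction on $l$ they are bounded, and (7) finishes the proof. ∎

For a finite signed measure $\nu$, let $[\nu]_j$ be the norm of the functional $v\mapsto\int_{D_j}v\,d\nu$ with respect to $\|\cdot\|_j$. Put
$$[\nu]=h^{-d}\sum_{j=0}^{J+1}2^{-Nj}[\nu]_j .$$

**Proposition 7** (Error decomposition). *Let $\rho$ be as in Proposition 6 and let $\sigma$ be a finite measure. Let $\phi_0,\dots,\phi_{k-1}\in C_c^\infty$ and $\phi_k=0$. Put $\nu_0=\sigma-\phi_0\rho$ and $\nu_l=A\phi_{l-1}\,dy-\phi_l\rho$ for $1\le l\le k$. Then*
$$\big|(g_\lambda(T_\rho)\mu_\sigma)(0)-\phi_0(0)\big|\le C\sum_{l=0}^k\lambda^l[\nu_l].$$

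*Proof.* We have $(I-S)\phi_{l-1}=\lambda G(A\phi_{l-1})=\lambda G\nu_l+\lambda S\phi_l$. Substituting this repeatedly gives
$$(I-S)^k\phi_0=\sum_{l=1}^k\lambda^lS^{l-1}(I-S)^{k-l}G\nu_l .$$
By (3),
$$g_\lambda(T_\rho)\mu_\sigma-\phi_0=\sum_{l<k}(I-S)^lG\nu_0-(I-S)^k\phi_0 .$$
Finally, Proposition 6 gives $|(S^lG\nu)(0)|\le C[\nu]$ for $l<k$. ∎

We say that $f$ has an *$(\alpha,L)$-expansion* at $x$ if $|f(x+y)-\Pi_f(y)|\le L|y|^\alpha$ on $Q_R$, for a polynomial $\Pi_f$ of degree less than $\alpha$ with coefficients bounded by $L$.

**Theorem 8.** *Let $K$ be a Green kernel and let $g_\lambda$ be given by (3).*

*(a) For arbitrary $p,q$ and every regular point $x$, we have $\beta^\lambda(x)\to\beta(x)$ as $\lambda\to0$. If also $\min(m,n)\lambda^{d/(2s)}\to\infty$, then $\beta_{\mathbf X}^\lambda(x)\to\beta(x)$ in probability.*

*(b) Suppose that $p,q$ have densities on $x+Q_R$, with $1/L\le p\le L$ there. Let $\beta=q/p$ have an $(\alpha,L)$-expansion at $x$, where $0<\alpha\le2sk$. If $\alpha>2s$, let $p$ have an $(\alpha-2s,L)$-expansion. If $h\le R$ and $\min(m,n)h^d\ge C\log(2/\delta)$, then with probability at least $1-\delta$,*
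$$|\beta_{\mathbf X}^\lambda(x)-\beta(x)|\le C\Big(h^\alpha+h^{-d/2}\big(m^{-1/2}+n^{-1/2}\big)\log\frac2\delta\Big),$$
*where $C=C(K,k,\alpha,L,R)$.*

*Proof.* Take $x=0$ and $N>d+2sk$. By (5), $[\nu]_j\le C|\nu|(D_j)$. Consequently:

- If $\nu$ is fixed and $|\nu|(Q_r)=o(r^d)$, then $[\nu]\to0$ as $h\to0$, by dominated convergence.
- If $|\nu|(Q_r)\le C\min(r,1)^{d+a}$ for all $r$, with $0\le a\le2sk$, then $[\nu]\le Ch^a$.

First let $\rho=p$ and $\sigma=q$. In (a), put $\theta=p(0)/4$ and take $\eta$ from Proposition 6. Since $0$ is a Lebesgue point, we can choose $R$ so that $p$ is $(2\theta,\eta)$-thick for every $h\le R$. Take $\phi_0$ equal to $\beta(0)$ near $0$, and $\phi_l=0$ for $l\ge1$. Then $[\nu_0]\to0$, $[\nu_1]\le C$, and the other $\nu_l$ vanish. Proposition 7 gives the first claim.

In (b), $p$ is $(2\theta,\eta)$-thick with $\theta=1/(2L)$. Let $\zeta\in C_c^\infty(Q_R)$ equal $1$ near $0$, and put $\phi_0=\zeta\Pi_\beta$. Then $[\nu_0]\le Ch^\alpha$. If $\alpha\le2s$, take the other $\phi_l$ to be zero. If $\alpha>2s$, choose $\zeta$ supported where $\Pi_p\ge\theta$, and put $\phi_l=\zeta A\phi_{l-1}/\Pi_p$ for $1\le l<k$. Then $[\nu_l]\le Ch^{\alpha-2s}$ for $1\le l<k$, and $[\nu_k]\le C$. In either case $\sum_l\lambda^l[\nu_l]\le Ch^\alpha$.

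Now let $\rho=p_n$ and $\sigma=q_m$, with the same $\phi_l$ and with $\min(m,n)h^d\ge1$. By Chernoff's bound, $p_n$ is $(\theta,\eta)$-thick except with probability at most $C\sum_je^{-cnr_j^d}\le Ce^{-cnh^d}$. The measures $\nu_l$ change only by the terms $q_m-q$ and $\phi_l(p_n-p)$.

In both parts, $p(D_j)+q(D_j)\le Cr_j^d$ for all $j\le J+1$. By (5), Lemma 2 applies in the dual space of $\|\cdot\|_j$ with $V=Cr_j^d$. Use it with failure probability $c2^{-j}\delta$ and sum over $j$. With probability at least $1-\delta/2$,
$$[q_m-q]+\sum_l[\phi_l(p_n-p)]\le Ch^{-d/2}\big(m^{-1/2}+n^{-1/2}\big)\log(2/\delta).$$
Proposition 7 now gives the remaining claims. ∎

**Remark 9.** Balancing the terms in (b) gives the order $(m^{-1/2}+n^{-1/2})^{2\alpha/(2\alpha+d)}$. This is the minimax order (Holzmann and Meister, 2026, Remark 9). Their local polynomial estimator attains it without smoothness of $p$. In contrast to the pointwise bound of Nguyen et al. (2023), Theorem 8 involves no source condition and no supremum of the Christoffel function. Outside a neighborhood of $x$, the two measures may even be mutually singular.

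## 5. Lower bounds for all other kernels

### 5.1 Kernels of finite order

**Proposition 10.** *Suppose that $K$ has finite order and is not a Green kernel. Then there are a ball $B$ and a real $\sigma\in C_c^\infty$ such that $\mu_\sigma=0$ and $\sigma\ge1$ on $B$.*

*Proof.* Let $w\ge c(1+t)^{-N}$. For a large integer $M$, the function $\psi$ with $\hat\psi=(1+|\xi|^2)^{-M}$ belongs to $\mathcal H_K$. Let $\psi_T$ be its orthogonal projection onto the closed span of $\{K(\cdot,y):|y|\le T\}$. Then $\psi_T=\psi$ on the ball $B_T$, and $\psi_T\to\psi$ in $\mathcal H_K$ as $T\to\infty$.

By (1), $\|\nu\|_{H^{-N/2}}\le C\|\mu_\nu\|_K$. Approximating $\psi_T$ by finite combinations of kernel sections therefore gives $\psi_T=\Phi*\sigma_T$, where $\sigma_T$ is a distribution supported in $\overline{B_T}$. Moreover, $\hat\sigma_T\to\hat\psi/w$ in $L^2(w)$, and hence as tempered distributions. The compactly supported distributions $\Sigma_T=(1-\Delta)^M\sigma_T$ thus satisfy
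$$\Phi*\Sigma_T=\delta_0\ \text{ in }B_T,\qquad \hat\Sigma_T\to1/w .$$

Suppose that the support of some $\Sigma_T$ meets $B_T\setminus\{0\}$. Let $\sigma$ be the convolution of $\Sigma_T$ with a mollifier supported in $B_\varepsilon$. Then $\mu_\sigma$ vanishes on $\{\varepsilon<|x|<T-\varepsilon\}$. For small $\varepsilon$, the function $\sigma$ does not vanish identically there. A multiple of $\sigma$ is as required.

Otherwise, the inverse Fourier transform of $1/w$ is supported at the origin. So $1/w$ is a radial polynomial $P(|\xi|^2)$. As $K$ is not a Green kernel, $c_0P(0)>0$. Choose $\phi\in C_c^\infty$ equal to $1$ on a ball $B$, with $c_0P(0)\int\phi=-1$. For $\sigma=P(-\Delta)\phi$ we have $\mu_\sigma=\phi+c_0P(0)\int\phi=0$ and $\sigma=P(0)$ on $B$. Divide by $P(0)$. ∎

**Theorem 11.** *Suppose that $K$ has finite order and is not a Green kernel. There are a ball $B$, probability densities $q_1,q_2\in C_c^\infty$ and $c_*>0$ with the following property. Let $p$ be uniform on $B$. Then, for every scheme, all $\lambda,m,n$ and every $x\in B$,*
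$$\max_{q\in\{q_1,q_2\}}|\beta^\lambda(x)-\beta(x)|\ge c_*,\qquad \max_{q\in\{q_1,q_2\}}\mathbb E|\beta_{\mathbf X}^\lambda(x)-\beta(x)|\ge c_* .$$

*Proof.* Write the function from Proposition 10 as $\sigma=a_1q_1-a_2q_2$, with probability densities $q_i\in C_c^\infty$ and $a_i>0$. If $\rho$ is concentrated on $B$, then $T_\rho\mu_\sigma=0$. Hence $g_\lambda(T_\rho)\mu_\sigma=g_\lambda(0)\mu_\sigma$, which vanishes on $B$. For $x\in B$ it follows that
$$\sum_{i=1}^2a_i\Big|(g_\lambda(T_\rho)\mu_{q_i})(x)-\frac{q_i(x)}{p(x)}\Big|\ge\frac{\sigma(x)}{p(x)}\ge|B| .$$
Taking $\rho=p$ gives the first bound, with $c_*=|B|/(a_1+a_2)$. For the second, take $\rho=p_n$. Since $\mathbb E[\beta_{\mathbf X}^\lambda\mid X_p]=g_\lambda(T_{p_n})\mu_q$, Jensen's inequality gives the claim. ∎

**Remark 12.** The bias comes from mass of $q$ outside the support of $p$. Assuming $q\ll p$ does not remove it uniformly. For a given $n$, move mass $1/(2n)$ of $p$ to a positive density outside $B$. Then $q_i\ll p$, but $X_p\subset B$ with probability at least $1/2$. The second bound therefore survives with $c_*/2$.

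### 5.2 Kernels of infinite order

Along a sharp sequence, regularization acts on band-limited inputs like a hard frequency cutoff. We first show that such a cutoff is unstable on the circle, using a Bernstein–Szegő weight (Szegő, 1939). Integrals over the circle are taken with respect to $dt/2\pi$.

**Lemma 13.** *For every $\varepsilon\in(0,1)$ there are $N$, a real trigonometric polynomial $U$ of degree at most $N$, and continuous probability densities $\psi_1,\psi_2$ on the circle such that:*

1. *$\|\psi_i-1\|_{L^1}<\varepsilon$ for $i=1,2$;*
2. *$\psi_2-U\psi_1$ has no frequencies in $[-N,N]$;*
3. *$|U|>1/\varepsilon$ outside a set of measure less than $\varepsilon$.*

*Proof.* Put $\tau=\varepsilon/4$, and choose $L$ with $\tau^2(1+L)\ge1+3/\varepsilon$. With $z=e^{it}$, define
$$f(z)=1+\frac LN\Big(1+2\sum_{l=1}^{N-1}\Big(1-\frac lN\Big)z^l\Big).$$
Fejér's kernel is nonnegative, so $\operatorname{Re}f\ge1$ on the closed disc. Also $f(1)=1+L$ and $\|f-1\|_{L^2}\le2L/\sqrt N$. Hence $\psi_1=|f|^{-2}$ tends to $1$ in $L^1$ as $N\to\infty$.

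The function
$$V(t)=\frac{\operatorname{Im}\big(e^{i(N+1/2)t}\,\overline{f(z)}\big)}{\sin(t/2)}$$
is a combination of Dirichlet kernels of degree at most $N$. Let $W$ be a real trigonometric polynomial of degree at most $N$. Then $F=z^NW/f$ extends holomorphically to a neighborhood of the closed disc, and $F(1)$ is real. Writing $F=F(1)+(z-1)F_1$, we find
$$VW\psi_1=\frac{\operatorname{Im}(e^{it/2}F)}{\sin(t/2)}=F(1)+\operatorname{Im}(2izF_1).$$
Thus $\int VW\psi_1=W(0)/(1+L)$. Property 2 therefore holds for
$$\psi_2=\psi_1+\tau\delta_0,\qquad U=1+\tau(1+L)V .$$

We have $|V|\ge|\sin((N+\frac12)t)|-|f-1|$. The first term exceeds $2\tau$ outside a set of measure at most $\varepsilon/2$, and $|f-1|\to0$ in measure. For large $N$, it follows that $|U|\ge3/\varepsilon$ outside a set of measure less than $\varepsilon$.

Fix such an $N$. Replace $\delta_0$ by a continuous probability density concentrated near $0$, and define $U$ again by property 2. This is a nonsingular finite linear system, so $U$ changes uniformly by as little as we wish. Finally, normalize $\psi_1,\psi_2$ and rescale $U$ accordingly. If $N$ was chosen large, the scaling factor exceeds $1/2$ and $\|\psi_i-1\|_{L^1}\le3\tau$. ∎

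**Theorem 14.** *Let $(\lambda_j)$ be sharp. In the space of pairs of probability densities with the $L^1$ metric, there is a dense $G_\delta$ set of pairs $(p,q)$ with the following properties.*

- *Both densities are positive almost everywhere.*
- *Along a subsequence, $|\beta^{\lambda_j}|\to\infty$ in $p$-measure for every scheme.*
- *If $m_j^{-1/2}+n_j^{-1/2}=O(\lambda_j)$, then $|\beta_{\mathbf X}^{\lambda_j}(Z)|\to\infty$ in probability along the same subsequence, where $Z\sim p$ is independent of the samples.*

*Proof.* For $M\in\mathbb N$, let $\mathcal U_M$ be the set of pairs for which there are $j\ge M$ and $u\in\mathcal H_K$ with
$$p(|u|\le M)<\frac1M,\qquad \lambda_j^{1/2}\|u\|_K+\lambda_j^{-1/2}\|\mu_{q-up}\|_K<\frac1M. \tag{8}$$
This set is open. We show that it is dense.

Consider pairs $(p_0,bp_0)$ in which $p_0$ and $b$ are nonnegative Schwartz functions with compactly supported Fourier transforms. Such pairs are dense. Indeed, first make $p$ positive. Then approximate $q/p$ in $L^1(p)$, and afterwards $p$ in $L^1$, by squares of real band-limited Schwartz functions, and normalize. Fix such a pair, with both spectra in $B_\varrho$. Since $b$ is analytic and nonzero, $b>0$ almost everywhere.

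Take $N,U,\psi_1,\psi_2$ from Lemma 13. With $t_j$ from the definition of sharpness and $\omega_j=t_j/(N+\frac12)$, put
$$p=p_0\,\psi_1(\omega_jx_1),\qquad q=bp_0\,\psi_2(\omega_jx_1),\qquad u=b\,U(\omega_jx_1).$$
If $\omega_j>2\varrho$, then $p$ and $q$ are probability densities. For large $j$, periodic averaging shows that they are within $\varepsilon$ of $p_0$ and $bp_0$, and that
$$p(|u|\le M)\le2\varepsilon+p_0(b\le M\varepsilon).$$
The right side is less than $1/M$ for small $\varepsilon$.

The spectrum of $u$ lies in $\{|\xi|\le N\omega_j+\varrho\}$. By property 2, the spectrum of $q-up$ lies in $\{|\xi|\ge(N+1)\omega_j-2\varrho\}$. Both functions are bounded in $L^2$ uniformly in $j$. With $\varepsilon'=1/(4N+2)$, formula (1) and Assumption 1 give, for large $j$,
$$\lambda_j\|u\|_K^2\le\frac{C\lambda_j}{w((1-\varepsilon')t_j)},\qquad \frac{\|\mu_{q-up}\|_K^2}{\lambda_j}\le\frac{Cw((1+\varepsilon')t_j)}{\lambda_j}.$$
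Both bounds tend to zero, so $\mathcal U_M$ is dense.

The pairs with $|\{pq=0\}\cap B_M|<1/M$ also form a dense set, and it is open by Chebyshev's inequality. By Baire's theorem, the intersection of all these sets is a dense $G_\delta$. Take a pair in it, and let $j=j_M$ and $u=u_M$ satisfy (8). Lemma 4 gives $\|\beta^{\lambda_j}-u\|_{L^2(p)}\le C/M$, which proves the second property.

For the third, note that
$$\mathbb E\|\mu_{q_m-up_n}-\mu_{q-up}\|_K\le C\big(m^{-1/2}+\|u\|_Kn^{-1/2}\big)=o(\lambda_j^{1/2})$$
by (8). Apply Lemma 4 to $p_n,q_m$ and put $v=\beta_{\mathbf X}^{\lambda_j}-u$. Then $\|(T_{p_n}+\lambda_j)^{1/2}v\|_K\to0$ in probability. Finally,
$$\|v\|_{L^2(p)}^2\le\big(1+\lambda_j^{-1}\|T_p-T_{p_n}\|\big)\|(T_{p_n}+\lambda_j)^{1/2}v\|_K^2,$$
and $\mathbb E\|T_p-T_{p_n}\|\le\Phi(0)n^{-1/2}=O(\lambda_j)$. So $\|v\|_{L^2(p)}\to0$ in probability, and (8) finishes the proof. ∎

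### 5.3 The characterization

**Theorem 15.** *Let $K$ satisfy Assumption 1, and let $g_\lambda$ be the $k$ times iterated Lavrentiev scheme, $k\ge1$. The following are equivalent.*

1. *For all probability densities $p,q$, we have $\beta^\lambda\to q/p$ in $p$-measure as $\lambda\to0$.*
2. *For all probability measures $p,q$, we have $\beta^\lambda(x)\to\beta(x)$ at every regular point $x$.*
3. *$K$ is a Green kernel.*

*The implication 1 ⇒ 3 holds for every scheme.*

*Proof.* Theorem 8 gives 3 ⇒ 2. If $p$ has a density, then $p$-almost every point is regular, so 2 ⇒ 1. Now suppose that $K$ is not a Green kernel. If it has finite order, Theorem 11 contradicts 1. If it has infinite order, Lemma 5 and Theorem 14 contradict 1. ∎

**Remark 16.** If $q\ll p$ and $\beta\in L^2(p)$, the spectral theorem gives convergence in $L^2(p)$ for every kernel considered here. The pairs in Theorem 14 therefore have $\beta\notin L^2(p)$, which explains why the earlier theory does not detect the divergence. Theorem 14 concerns a prescribed sequence of parameters and a fixed bandwidth. It does not exclude a successful choice of parameters that depends on the pair.

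## 6. Convergence under absolute continuity

Theorem 14 shows that $q\ll p$ does not rescue kernels of infinite order. It does rescue the Matérn kernels, for which $c_0=0$ and $w(t)=c(\kappa^2+t^2)^{-s}$, with $\kappa>0$ and real $s>d/2$.

**Theorem 17.** *Let $K$ be a Matérn kernel and $g_\lambda(t)=(\lambda+t)^{-1}$. If $p,q$ are densities with $q\ll p$, then $\beta^\lambda\to q/p$ in $p$-measure. The same holds in probability for $\beta_{\mathbf X}^\lambda$ if $\lambda\to0$ and $m^{-1/2}+n^{-1/2}=o(\lambda^2)$.*

*Proof.* Let $A$ be the Fourier multiplier $1/w$. Put $G\nu=(\lambda+T_p)^{-1}\mu_\nu$ and $h=\lambda^{1/(2s)}$. Fix $\theta>0$. The number $\eta\in(0,1)$ will depend only on $\theta$ and $K$. For $R\le1$, let $E$ be the compact set of points $x$ with $|x|\le1/R$ such that
$$p(B(y,\eta r))\ge\theta(\eta r)^d\quad\text{whenever } r\le R\text{ and }|y-x|\le10r .$$
By Lebesgue's theorem, $p(E)$ is as close to $1$ as we wish if $\theta$ and then $R$ are small. We claim that
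$$\|G(f\,dy)\|_\infty\le C'\qquad\text{for }|f|\le1_E,\ h\le\eta R. \tag{9}$$
In this proof $C$ depends only on $K$, while $C'$ may also depend on $\theta,\eta,R$.

*Rescaling.* Put
$$r(y)=\max\{h/\eta,\ \min(R,\operatorname{dist}(y,E)/10)\},\qquad \tilde p=p+\lambda\Lambda\,dy,\qquad \Lambda=\theta(\eta R)^{-2s}/|B_1| .$$
For every $y$, with $r=r(y)$,
$$\tilde p(B(y,\eta r))\ge\theta\lambda(\eta r)^{d-2s}. \tag{10}$$
If $\operatorname{dist}(y,E)\le10R$, this follows from the definition of $E$ and from $\eta r\ge h$. Otherwise it follows from the choice of $\Lambda$.

Let $u\in H^s$ solve $\lambda Au+u\tilde p=f$. Put $W(y)=\min\{(1+|y|)^d,T\}$, $M=\sup W|u|$, and $u_y(z)=W(y)u(y+rz)$. Then $|u_y(z)|\le M(1+r|z|)^d$, and
$$A_ru_y+u_y\nu_y=f_y .$$
Here $A_r$ has symbol $a_r(\xi)=r^{2s}/w(|\xi|/r)$, and $\nu_y\ge0$ satisfies $\nu_y(B_\eta)\ge\theta\eta^{d-2s}$ by (10). The function $f_y=W(y)\lambda^{-1}r^{2s}f(y+r\,\cdot)$ vanishes on $B_2$ unless $\operatorname{dist}(y,E)\le2r$, which forces $r=h/\eta$. Hence $|f_y|\le C'$ on $B_2$.

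*Local energy.* Take $\chi\in C_c^\infty(B_2)$ equal to $1$ on $B_1$, and $\zeta\in C_c^\infty(B_4)$ equal to $1$ on $B_3$. Test the equation with $\chi^2u_y$. Away from the origin, the kernel of $A_r$ is bounded by $C|z|^{-d-2s}(1+r|z|)^{-d}$ (Stein, 1993, Chapter VI, §4, after rescaling). So $A_r((1-\zeta)u_y)$ contributes $O(M^2)$.

Since $2s>1$, we have $|a_r(\xi)-a_r(\xi')|\le C|\xi-\xi'|(1+|\xi|+|\xi'|)^{2s-1}$. By Young's inequality, the commutator $[\chi,A_r]$ maps $H^{s-1/2}$ to $H^{1/2-s}$ uniformly in $r\le1$. As $a_r\ge c|\xi|^{2s}$, we obtain
$$\Gamma_y:=\|u_y\|_{H^s(B_1)}^2+\int_{B_1}u_y^2\,d\nu_y\le C\|\zeta u_y\|_{H^{s-1/2}}^2+CM^2+C'M .$$
The number $\Gamma=\sup_y\Gamma_y$ is finite. On $B(y,4r(y))$, the functions $r$ and $W$ vary by bounded factors, so a covering gives $\|\zeta u_y\|_{H^s}^2\le C\Gamma$. Interpolation between $H^s$ and $L^2$ then bounds the first term on the right by $\Gamma/2+CM^2$. Thus $\Gamma\le CM^2+C'M$.

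*Proof of (9).* Fix $0<\gamma<\min(1,s-d/2)$. The oscillation of $u_y$ on $B_\eta$ is at most $C\eta^\gamma\Gamma^{1/2}$. The infimum of $u_y^2$ there is at most $\theta^{-1}\eta^{2s-d}\Gamma$. Since $M=\sup_y|u_y(0)|$,
$$M^2\le C\big(\eta^{2\gamma}+\theta^{-1}\eta^{2s-d}\big)(M^2+C'M).$$
Choose $\eta$ so that the coefficient is at most $1/2$. Then $M\le C'$, and letting $T\to\infty$ gives $|u(y)|\le C'(1+|y|)^{-d}$. The difference $v=G(f\,dy)-u$ solves $\lambda Av+vp=\lambda\Lambda u$. Testing with $v$ gives $\|v\|_K\le C\Lambda\|u\|_{L^2}\le C'$, and (9) follows.

*Conclusion.* By symmetry of $G$, (9) yields $\int_E|G\nu|\,dy\le C'|\nu|(\mathbb R^d)$. For $\phi\in C_c^\infty$ we have $\beta^\lambda-\phi=G(q-\phi p-\lambda A\phi)$, so
$$\limsup_{\lambda\to0}\int_E|\beta^\lambda-\phi|\,dy\le C'\|\beta-\phi\|_{L^1(p)} .$$
Let $\phi\to\beta$ in $L^1(p)$. Since $p$ has a density, we get convergence in $p$-measure on $E$, and hence on $\mathbb R^d$. The last claim follows from the resolvent identity, which gives $\mathbb E\|\beta_{\mathbf X}^\lambda-\beta^\lambda\|_\infty\le C(\lambda^{-1}m^{-1/2}+\lambda^{-2}n^{-1/2})$. ∎

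## 7. Illustrations

The Matérn kernel of smoothness $\nu$ has $s=\nu+d/2$, and the Laplace kernel is the case $\nu=1/2$. The table shows whether population KuLSIF converges to $q/p$ in $p$-measure.

| Kernel | All densities with $q\ll p$ | All pairs of densities |
|---|---|---|
| Laplace, $d$ odd | yes | yes |
| Laplace, $d$ even | yes | no |
| Matérn, $\nu+d/2\in\mathbb N$ | yes | yes |
| Matérn, $\nu+d/2\notin\mathbb N$ | yes | no |
| Gaussian, inverse multiquadric | no | no |

Nguyen et al. (2023) add a constant to the kernel so that the RKHS contains the constants. For a Matérn Green kernel this makes $c_0P(0)>0$, so Theorem 11 applies and convergence for all pairs is lost.

Their experiments use the kernel $1+e^{-(x-y)^2/2}$, for which every null sequence is sharp by Lemma 5. Consequently, no prescribed choice $\lambda_{m,n}\to0$ with $\lambda_{m,n}\ge m^{-1/2}+n^{-1/2}$ is consistent for all pairs of positive densities, whatever the number of iterations.

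## References

- A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7, 2007.
- A. Della Vecchia, D. Filipović and P. Schneider. Kernel density machines. arXiv:2504.21419, 2025.
- E. R. Gizewski et al. On a regularization of unsupervised domain adaptation in RKHS. *Appl. Comput. Harmon. Anal.* 57, 2022.
- L. Gruber, M. Holzleitner, J. Lehner, S. Hochreiter and W. Zellinger. Overcoming saturation in density ratio estimation by iterated regularization. *ICML*, 2024.
- T. Hangelbroek, F. J. Narcowich and J. D. Ward. Kernel approximation on manifolds I: bounding the Lebesgue constant. *SIAM J. Math. Anal.* 42, 2010.
- H. Holzmann and A. Meister. Local polynomial density ratio estimation. arXiv:2609.38412, 2026.
- Y. Hou and Y. Li. Kernel ridge regression over Hölder classes: function and derivative losses. arXiv:2607.26065, 2026.
- T. Kanamori, T. Suzuki and M. Sugiyama. Statistical analysis of kernel-based least-squares density-ratio estimation. *Mach. Learn.* 86, 2012.
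- N. S. Landkof. *Foundations of Modern Potential Theory*. Springer, 1972.
- R.-R. Liu, J. Fan, L. Shi and Z.-C. Guo. Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725, 2026.
- H. P. McKean. Brownian motion with a several-dimensional time. *Theory Probab. Appl.* 8, 1963.
- F. J. Narcowich, J. D. Ward and H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74, 2005.
- D. H. Nguyen, W. Zellinger and S. Pereverzyev. On regularized Radon–Nikodym differentiation. arXiv:2308.07887, 2023.
- L. D. Pitt. A Markov property for Gaussian processes with a multidimensional parameter. *Arch. Rational Mech. Anal.* 43, 1971.
- Q. Que and M. Belkin. Inverse density as an inverse problem: the Fredholm equation approach. *NIPS*, 2013.
- Yu. A. Rozanov. *Markov Random Fields*. Springer, 1982.
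- B. W. Silverman. Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* 12, 1984.
- E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.
- G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 1939.
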